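# ON THE ASYMPTOTIC SPECTRUM OF INTEGER COVERING PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer minimization programs with nonnegative coefficients and positive costs and right-hand sides can be added and multiplied, and the value of the LP-relaxation respects both operations. This paper determines all normalized functions that respect both operations and are monotone under integral linear reductions. They correspond one-to-one to the probability measures on $[0,1]$. These functions decide, up to a factor polynomial in $n$, how much more the $n$th tensor power of one program can cost than that of another when both are multiplied by an arbitrary third program. Without powers, the same comparison is decided exactly by random reductions. This gives the best constant in a product inequality of Pemantle, Propp, and Ullman, which is false as originally stated. It also shows that the values of a program's products determine an essentially unique smallest program with those values.

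**Key words.** integer program, linear program, tensor product, covering, asymptotic spectrum

**AMS subject classifications.** 90C10; secondary, 05C65, 94A34

## 1. Definitions and notations.

We work with the integer programs of Pemantle, Propp, and Ullman [12]. A *program* asks for the minimum of $c^Tx$ over nonnegative integer vectors $x$ with $Ax\ge b$. Here $A$ is a nonnegative real $m$-by-$d$ matrix with no zero row, $m,d\ge1$, and $b$ and $c$ are positive. After rescaling the rows we may take $b$ to be the all-ones vector $\mathbf 1$, and we write $P=(A,c)$. The *feasible region* is
$$K(P)=\{x\in\mathbb R^d: x\ge0,\ Ax\ge\mathbf 1\}.$$
The minimum of $c^Tx$ over its integer points is $v(P)$, and the minimum over all its points is $v^*(P)$.

Throughout, $Q=(A',c')$ is a second program, with $m'$ constraints and $d'$ variables. The sum $P\oplus Q=(A\oplus A',c\oplus c')$ places the two programs side by side, and the product $P\otimes Q=(A\otimes A',c\otimes c')$ is formed by Kronecker products. For $\lambda>0$ put $\lambda P=(A,\lambda c)$. Let $E$ be the program "Minimize $x$ subject to $x\ge1$."

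It is shown in [12] that $v(P^{\otimes n})^{1/n}\to v^*(P)$ if no entry of $A$ exceeds 1. One might expect a high power of such a program to behave like the number $v^*(P)^n$ when it occurs as a factor in a larger product. It need not. The example in [12], with unit costs and
$$A=\begin{pmatrix}1&1/2\\1/3&1\end{pmatrix},\tag{1}$$
has $v^*(P)=7/5$. Yet we shall see that, for every $n$, there are programs $R$ with $v(P^{\otimes n}\otimes R)/v(R)$ arbitrarily close to 1.

This suggests our question: *which features of a program govern the behavior of its high powers in all products?* Define
$$\rho(P,Q)=\sup_R\frac{v(P\otimes R)}{v(Q\otimes R)},$$
where $R$ ranges over all programs, and write $P\preceq Q$ if $\rho(P,Q)\le1$. We want to know how $\rho(P^{\otimes n},Q^{\otimes n})$ grows.

The answer involves the following functions. For $0\le s\le1$, let $A^{(s)}$ be obtained by raising each positive entry of $A$ to the power $s$. Zero entries stay zero, even when $s=0$. For a probability vector $\beta$ on the constraints, set
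$$h_P(\beta,s)=\inf_{x>0}\Big\{\log c^Tx-\sum_i\beta_i\log\big(A^{(s)}x\big)_i\Big\}.\tag{2}$$
Logarithms are natural. Let $\mathcal M$ be the compact space of Borel probability measures on $[0,1]$, with the weak topology. For $\mu\in\mathcal M$, set
$$F_\mu(P)=\max_\beta\ \exp\int_0^1h_P(\beta,s)\,d\mu(s).\tag{3}$$

**THEOREM 1.** *Let $P$ and $Q$ be programs, and let*
$$\Lambda=\Lambda(P,Q)=\max_{\mu\in\mathcal M}\frac{F_\mu(P)}{F_\mu(Q)}.$$
*There is a constant $k$, depending only on $P$ and $Q$, such that for all $n\ge1$,*
$$\Lambda^n\le\rho(P^{\otimes n},Q^{\otimes n})\le(n+1)^k\Lambda^n.$$

In particular, if $F_\mu(P)<F_\mu(Q)$ for every $\mu$, then $P^{\otimes n}\preceq Q^{\otimes n}$ for all large $n$. Conversely, if $P^{\otimes n}\preceq Q^{\otimes n}$ for even one $n$, then $F_\mu(P)\le F_\mu(Q)$ for every $\mu$.

The functions $F_\mu$ also have an axiomatic description. A *reduction of $P$ to $Q$* is a nonnegative integer $d$-by-$d'$ matrix $M$ with $MK(Q)\subseteq K(P)$. It is *cheap* if $c^TM\le c'^T$. For example, $P$ has a cheap reduction to $Q$ if it arises from $Q$ by dropping a constraint, adding a variable, raising a coefficient, or lowering a cost. A *character* is a real-valued function $\phi$ on programs such that

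(C1) $\phi(P\oplus Q)=\phi(P)+\phi(Q)$ and $\phi(P\otimes Q)=\phi(P)\phi(Q)$;

(C2) $\phi(\lambda E)=\lambda$ for all $\lambda>0$;

(C3) $\phi(P)\le\phi(Q)$ whenever $P$ has a cheap reduction to $Q$.

By [12, Prop. 4], $v^*$ is a character, while $v$ fails only to be multiplicative. Every character is a lower bound for $v$, since an optimal solution of $P$ is a cheap reduction of $P$ to $v(P)E$.

**THEOREM 2.** *The characters are exactly the functions $F_\mu$, $\mu\in\mathcal M$, and distinct measures give distinct characters. Moreover, for every nonempty closed proper subset $Y$ of $\mathcal M$, there are programs $P$ and $Q$ with $F_\mu(P)<F_\mu(Q)$ for all $\mu\in Y$ but $\Lambda(P,Q)>1$.*

Thus no smaller closed family of measures would serve in Theorem 1.

Our last theorem concerns exact equality rather than growth rates. Call $P$ and $Q$ *equivalent* if $v(P\otimes R)=v(Q\otimes R)$ for every $R$. Call $P$ a *core* if no equivalent program has fewer variables. Clearly every program is equivalent to a core.

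**THEOREM 3.** *Two cores are equivalent if and only if, after a permutation of the variables, they have the same feasible region and the same cost vector.*

Section 2 reviews earlier work, expresses $\rho$ through random reductions, and shows that each $F_\mu$ is a character. The three theorems are proved in §§3, 4, and 5.

## 2. Background and preliminary results.

When $A$ is a 0–1 matrix and $c=\mathbf 1$, the values $v$ and $v^*$ are the covering number $\tau$ and fractional covering number $\tau^*$ of a hypergraph. McEliece and Posner [9] proved that $\tau(H^n)^{1/n}\to\tau^*(H)$. Kuang and Wang [8] recently determined the order of magnitude of $\tau(H^n)$ for the triangle; we do not try to optimize polynomial factors here. Berge and Simonovits [2] proved that $\tau^*(H)$ is the minimum of $\tau(H\times H')/\tau(H')$ over hypergraphs $H'$.

The analogue of $\rho$ for independent sets in strong products of graphs was studied by Alipour and Gohari [1], who expressed it as a linear program. Proposition 4 below is a counterpart of their result, in the spirit of Blackwell's comparison of experiments [3]. The word "core" is borrowed from graph theory [6].

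The set of characters is an *asymptotic spectrum* in the sense of Strassen [15]. His duality theorem says in general that asymptotic comparisons are decided by monotone homomorphisms, but it does not identify them. For tensors [15] and graphs [17], identifying them is a central difficulty. The shape of (3) resembles that of Strassen's support functionals [16]. Integrals over a Rényi parameter occur in the classifications of divergences by Mu, Pomatto, Strack, and Tamuz [10] and of conditional entropies by Rubboli, Haapasalo, and Tomamichel [13]. Our proofs do not rely on these classifications or on Strassen's theorem.

We shall use the minimax theorem [14] in this form: a continuous function on a product of two compact convex sets, convex in the first variable and concave in the second, satisfies $\min\max=\max\min$.

A *random reduction* of $P$ to $Q$ is a random matrix $M$ taking finitely many values, all of them reductions. Its *price* is the least $\lambda$ with $\mathbf E[c^TM]\le\lambda c'^T$.

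**PROPOSITION 4.** *The following hold:*

(i) *A nonnegative integer matrix $M$ is a reduction of $P$ to $Q$ if and only if $AM\ge LA'$ for some row-stochastic matrix $L$.*

(ii) *$\rho(P,Q)$ is finite and positive, and it is the least price of a random reduction of $P$ to $Q$.*

(iii) *Every character is positive and satisfies $\phi(P)\le\rho(P,Q)\phi(Q)$.*

*Proof.* Sufficiency in (i) is clear. Conversely, if $M$ is a reduction, each row $r$ of $AM$ satisfies $rx\ge1$ on $K(Q)$. By LP duality there is $y\ge0$ with $y^TA'\le r$ and $\sum_i y_i\ge1$. Scale $y$ down to a probability vector and use it as the corresponding row of $L$.

For (ii), note first that a large multiple of the all-ones matrix is a reduction. An integer solution of $Q\otimes R$ is a nonnegative integer matrix $X$ such that $Xu\in K(Q)$ whenever $u^T$ is a row of the matrix of $R$. Its cost is $c'^TXz$, where $z$ is the cost vector of $R$. If $M$ is a random reduction of price $\lambda$, then $MX$ solves $P\otimes R$, and its expected cost is at most $\lambda c'^TXz$. Hence $\rho\le\lambda$. Taking $R=E$ shows that $\rho>0$.

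For the reverse inequality we use the blocker [5] of $K(Q)$. Let $u_1,\dots,u_r$ be the vertices of $K(Q)$. They are nonzero, and $K(Q)=\operatorname{conv}\{u_1,\dots,u_r\}+\mathbb R^{d'}_{\ge0}$. Let $R_z$ be the program with rows $u_1^T,\dots,u_r^T$ and cost vector $z>0$. The integer solutions of $P\otimes R_z$ are precisely the reductions of $P$ to $Q$, and the identity matrix solves $Q\otimes R_z$. Therefore
$$\min_M c^TMz=v(P\otimes R_z)\le\rho\,v(Q\otimes R_z)\le\rho\,c'^Tz.$$
The minimum may be restricted to the entrywise minimal reductions, of which there are finitely many by Dickson's lemma. The inequality between the two ends thus extends to all $z\ge0$. The minimax theorem now gives a distribution on these reductions with $\mathbf E[c^TM]\le\rho c'^T$.

For (iii), let this distribution give probability $p_t>0$ to $M_t$. Stacking the matrices $M_t$ gives a cheap reduction of $\bigoplus_tp_tP$ to $\rho Q$. Since $\phi(\lambda P)=\phi(\lambda E\otimes P)=\lambda\phi(P)$, it follows that $\phi(P)\le\rho\,\phi(Q)$. In particular $1\le\rho(E,Q)\phi(Q)$, so $\phi(Q)>0$. □

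Proposition 5 of [12] asserts that $v(P\otimes R)\ge v^*(P)v(R)$. This is false in general. If $P$ and $R$ are both "Minimize $x$ subject to $\frac34x\ge1$," the left side is $2$ and the right side is $8/3$. The argument in [12] treats a fractional vector as an integer solution; the main theorems there do not use the proposition. We can give the correct constant, namely
$$\kappa(P)=\inf_R\frac{v(P\otimes R)}{v(R)}=\frac1{\rho(E,P)}.$$

**COROLLARY 5.** *For every program,*
$$\kappa(P)=\min\big\{c^Tx:\ x\ge0,\ \lceil y^TA\rceil x\ge1\text{ for every probability vector }y\big\},$$
*where $x$ is real and the ceiling is taken entrywise.*

*Proof.* By Proposition 4(i), the reductions of $E$ to $P$ are the integer row vectors that dominate one of the finitely many vectors $w=\lceil y^TA\rceil$. By (ii), $1/\rho(E,P)$ is the maximum of $\sum_w\pi_w$ subject to $\pi\ge0$ and $\sum_w\pi_ww\le c^T$. The displayed linear program is the dual of this one. □

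The constraints in Corollary 5 are the Chvátal–Gomory cuts [11] obtained from convex combinations of the rows. Proposition 4(iii) gives $\kappa(P)\le v^*(P)$. If $A$ is integral, the cuts include the rows of $A$, so equality holds and the inequality of [12] is valid. If instead all entries of $A$ lie in $[0,1]$, the corollary gives $\kappa(P)=v^*(A^{(0)},c)$. For every power of (1) this is 1, as claimed in §1.

We turn to the functions $F_\mu$. Let $\mathcal Z_P(\beta)$ be the set of probability distributions $Z$ on $\{(i,j):a_{ij}>0\}$ whose first marginal is $\beta$. Write $I(Z)$ for the mutual information of the two coordinates, and put
$$\sigma(Z)=\sum Z_{ij}\log c_j,\qquad\ell(Z)=\sum Z_{ij}\log a_{ij}.$$
The next formula is the Lagrangian form of a rate-distortion function [4], with distortion $-\log a_{ij}$ and a cost term like that of Kontoyiannis [7].

**LEMMA 6.** *We have*
$$h_P(\beta,s)=\min_{Z\in\mathcal Z_P(\beta)}\{I(Z)+\sigma(Z)-s\ell(Z)\}.\tag{4}$$
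*The function $h_P$ is jointly continuous, concave in $\beta$, and concave in $s$.*

*Proof.* In (2), normalize $x$ so that the numbers $q_j=c_jx_j$ sum to 1. Jensen's inequality gives
$$-\log\big(A^{(s)}x\big)_i=\min_{W_i}\sum_jW_{ij}\log\frac{W_{ij}c_j}{a_{ij}^sq_j},$$
where $W_i$ is a probability vector supported on $\{j:a_{ij}>0\}$. Put $Z_{ij}=\beta_iW_{ij}$. The infimum over $q$ of $\sum Z_{ij}\log(W_{ij}/q_j)$ is $I(Z)$, which proves (4).

The expression in braces is continuous in $(\beta,W,s)$, and $W$ ranges over a fixed compact set, so $h_P$ is continuous. Concavity in $\beta$ follows from (2), and concavity in $s$ from (4). □

The functions $h_P(\beta,\cdot)$ therefore form a compact subset of $C[0,1]$. Hence $F_\mu(P)$ is continuous in $\mu$, and the maxima in (3) and Theorem 1 exist.

**PROPOSITION 7.** *Each $F_\mu$ is a character.*

*Proof.* Property (C2) is immediate.

*Sums.* A distribution on the constraints of $P\oplus Q$ has the form $(p\beta,(1-p)\gamma)$. With $H$ denoting binary entropy, (4) gives
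$$h_{P\oplus Q}\big((p\beta,(1-p)\gamma),s\big)=H(p)+p\,h_P(\beta,s)+(1-p)h_Q(\gamma,s).$$
Integrate and maximize, using $\max_p\{H(p)+pu+(1-p)w\}=\log(e^u+e^w)$.

*Products.* Let $\pi$ be a distribution on pairs of constraints, with marginals $\beta$ and $\gamma$. Using vectors $x\otimes x'$ in (2) gives
$$h_{P\otimes Q}(\pi,s)\le h_P(\beta,s)+h_Q(\gamma,s).$$
Equality holds when $\pi=\beta\otimes\gamma$. Indeed, the terms $\sigma$ and $\ell$ in (4) split into contributions from the two factors. Also, for independent random constraints $\xi,\xi'$ and any random variables $\eta,\eta'$, subadditivity of conditional entropy gives
$$I(\xi,\xi';\eta,\eta')\ge I(\xi;\eta)+I(\xi';\eta').$$
Thus $F_\mu$ is multiplicative.

*Reductions.* Let $M$ be a cheap reduction, with $AM\ge LA'$. The function $t\mapsto t^s$, taken to be 0 at 0, is nondecreasing, subadditive, and concave on $[0,\infty)$. Since $M$ is integral and $L$ is stochastic,
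$$A^{(s)}M\ge(AM)^{(s)}\ge(LA')^{(s)}\ge LA'^{(s)}.$$
Given $\beta$, put $\gamma=L^T\beta$. For $x>0$ we have $c^TMx\le c'^Tx$ and, by concavity of the logarithm,
$$\sum_i\beta_i\log\big(A^{(s)}Mx\big)_i\ge\sum_{i'}\gamma_{i'}\log\big(A'^{(s)}x\big)_{i'}.$$
The vector $Mx$ may be used in (2) by continuity, since $A^{(s)}Mx>0$. Hence $h_P(\beta,s)\le h_Q(\gamma,s)$ for all $s$. As $\gamma$ does not depend on $s$, (C3) follows. □

*Remark.* Point masses give linear programs:
$$F_{\delta_s}(P)=v^*(A^{(s)},c).$$
For "$\le$," substitute an optimal solution of the linear program into (2). For "$\ge$," take $\beta$ proportional to an optimal dual solution and apply Jensen's inequality.

Thus $v^*=F_{\delta_1}$. If $A$ is a 0–1 matrix, then $h_P$ does not depend on $s$ and all characters equal $v^*(P)$. Hypergraphs therefore show none of the structure in Theorem 2. If the entries of $A$ lie in $[0,1]$, then $h_P$ is nondecreasing in $s$, so $v^*(P)$ is the largest value of a character. Since $\rho(P^{\otimes n},E)=v(P^{\otimes n})$, Theorem 1 contains [12, Thm. 2].

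*Example.* The linear programs alone do not decide the comparison. For a program with a single constraint $\sum_j a_jx_j\ge1$, with all $a_j>0$, (4) gives
$$\log F_\mu=\int\min_j(\log c_j-s\log a_j)\,d\mu(s).\tag{5}$$
Let $Q$ be "Minimize $x_1+9x_2+x_3+\frac19x_4$ subject to $x_1+81x_2\ge1$ and $x_3+\frac1{81}x_4\ge1$." This is a sum of two such programs, and
$$F_{\delta_s}(Q)=1+9^{-|1-2s|}\ge\tfrac{10}9\quad\text{for all }s.$$
Every point mass thus ranks $Q$ above $E$. For $\mu=\frac12(\delta_0+\delta_1)$, however, $F_\mu(Q)=\frac23$. By Proposition 4(iii), $\kappa(Q^{\otimes n})\le(2/3)^n$.

## 3. Proof of Theorem 1.

The lower bound follows by applying Propositions 4(iii) and 7 to $P^{\otimes n}$ and $Q^{\otimes n}$.

For the upper bound we construct a random reduction. The constraints of $P^{\otimes n}$ fall into polynomially many classes. We make every constraint in a class a consequence of *one* randomly chosen constraint of $Q^{\otimes n}$. To do so, a variable with coefficient $\alpha$ in the chosen constraint is replaced by an integer vector that covers the whole class to level $\alpha$. This vector may be expensive, but a given variable is unlikely to have a large coefficient. The same function $h$ measures both effects.

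Write $f\lesssim g$ if $f\le(n+1)^kg$ for a constant $k$ depending only on $P$ and $Q$. Implied constants in $O(\cdot)$ also depend only on $P$ and $Q$.

Constraints and variables of an $n$th power are indexed by words $\mathbf i$ and $\mathbf j$ of length $n$. The *type* of a word is its vector of letter frequencies, and $T_\beta$ is the set of words of type $\beta$. On an alphabet of size $r$ there are at most $(n+1)^r$ types, and
$$(n+1)^{-r}e^{nH(\beta)}\le|T_\beta|\le e^{nH(\beta)},$$
where $H$ is entropy [4, Ch. 2].

Let $Z$ be the joint type of a pair of words, with marginals $\beta$ and $q$, and put $\theta(Z)=|T_Z|/(|T_\beta||T_q|)$. By symmetry, $\theta(Z)$ is the probability that a fixed word of $T_\beta$ and a uniformly random word of $T_q$ have joint type $Z$. The same is true with the roles of the two words exchanged. The preceding estimates give
$$e^{-nI(Z)}\lesssim\theta(Z)\lesssim e^{-nI(Z)}.\tag{6}$$
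If $(\mathbf i,\mathbf j)$ has joint type $Z\in\mathcal Z_P(\beta)$, then the coefficient $a_{\mathbf{ij}}$ is $e^{n\ell(Z)}$ and the cost $c_{\mathbf j}$ is $e^{n\sigma(Z)}$.

The first lemma is a weighted version of the type covering lemma of [4].

**LEMMA 8.** *For each type $\beta$ of constraints of $P^{\otimes n}$ and each $\alpha>0$, there is a nonnegative integer vector $x=x(\beta,\alpha)$ with $(A^{\otimes n}x)_{\mathbf i}\ge\alpha$ for all $\mathbf i\in T_\beta$ and*
$$(c^{\otimes n})^Tx\lesssim\max_{0\le s\le1}\alpha^se^{nh_P(\beta,s)}.$$

*Proof.* Put $t=\frac1n\log\alpha$. Mutual information is convex on $\mathcal Z_P(\beta)$, since the first marginal is fixed. By (4) and the minimax theorem,
$$\max_{0\le s\le1}\{h_P(\beta,s)+st\}=\min_{Z\in\mathcal Z_P(\beta)}\{I(Z)+\sigma(Z)+(t-\ell(Z))^+\}.\tag{7}$$
Take a minimizer $Z$. The row sums of $nZ$ are integers, so each entry of $nZ$ can be rounded up or down without changing them; zeros remain zero. This moves each entry of $Z$ by at most $1/n$. It changes $I$, $\sigma$, and $\ell$ by $O(\log(n+1)/n)$, uniformly in $\beta$ and $t$. We may therefore assume that $Z$ is a joint type attaining the minimum in (7) up to this error.

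Let $q$ be the second marginal of $Z$. Choose
$$N=\lceil(1+n\log m)/\theta(Z)\rceil\lesssim e^{nI(Z)}$$
words of $T_q$ independently and uniformly. The probability that some $\mathbf i\in T_\beta$ has joint type $Z$ with none of them is at most $m^ne^{-N\theta(Z)}<1$. Fix a choice for which this does not happen.

Increase each chosen variable by
$$\lceil\alpha e^{-n\ell(Z)}\rceil\le2e^{n(t-\ell(Z))^+}.$$
The left side of each constraint in $T_\beta$ is then at least $\alpha$. The cost is at most $2Ne^{n\sigma(Z)+n(t-\ell(Z))^+}$, and (7) gives the stated bound. □

**LEMMA 9.** *Let $\gamma$ be any probability vector on the constraints of $Q$. Put $\Gamma(0)=0$ and*
$$\Gamma(\alpha)=\max_{0\le s\le1}\alpha^se^{nh_Q(\gamma,s)}\qquad(\alpha>0).$$
*There is a random constraint $\mathbf i$ of $Q^{\otimes n}$ such that $\mathbf E\,\Gamma(a'_{\mathbf{ij}})\lesssim c'_{\mathbf j}$ for every variable $\mathbf j$.*

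*Proof.* We first find a type $\tilde\gamma$ such that
$$h_Q(\gamma,s)\le h_Q(\tilde\gamma,s)+O(1/n)\quad\text{for all }s.\tag{8}$$
For $n\le m'$ any type will do, since $h_Q$ is bounded. For $n>m'$ we have $\sum_i\lceil(n-m')\gamma_i\rceil\le n$, so some type satisfies $\tilde\gamma\ge(1-m'/n)\gamma$. Then $\tilde\gamma$ is a mixture of $\gamma$, with weight $1-m'/n$, and another probability vector. Concavity and boundedness of $h_Q$ give (8).

Choose $\mathbf i$ uniformly from $T_{\tilde\gamma}$, and fix $\mathbf j$. Each possible joint type $Z$ of $(\mathbf i,\mathbf j)$ occurs with probability $\theta(Z)$. If $Z$ gives positive mass to a zero entry of $A'$, then $a'_{\mathbf{ij}}=0$, and $Z$ contributes nothing to the expectation.

Otherwise $Z\in\mathcal Z_Q(\tilde\gamma)$. Computing $\sigma$ and $\ell$ from $Q$, we have by (4)
$$h_Q(\tilde\gamma,s)+s\ell(Z)\le I(Z)+\sigma(Z)\quad\text{for all }s.$$
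Together with (8), this gives $\Gamma(a'_{\mathbf{ij}})\lesssim e^{nI(Z)}c'_{\mathbf j}$. By (6), the contribution of $Z$ is $\lesssim c'_{\mathbf j}$. There are only polynomially many joint types, so the lemma follows. □

*Proof of the upper bound.* By definition,
$$\log\Lambda=\max_\beta\max_\mu\min_\gamma\int\big(h_P(\beta,s)-h_Q(\gamma,s)\big)\,d\mu(s).$$
The integral is continuous, affine in $\mu$, and convex in $\gamma$. The minimax theorem gives
$$\log\Lambda=\max_\beta\min_\gamma\max_{0\le s\le1}\big(h_P(\beta,s)-h_Q(\gamma,s)\big).\tag{9}$$
Thus for each type $\beta$ there is a single vector $\gamma(\beta)$ with
$$h_P(\beta,s)\le\log\Lambda+h_Q(\gamma(\beta),s)\quad\text{for all }s.\tag{10}$$

For each $\beta$, draw a constraint $\mathbf i(\beta)$ of $Q^{\otimes n}$ as in Lemma 9, applied to $\gamma(\beta)$. Let $M$ be the random matrix whose column $\mathbf j$ is
$$\sum_\beta x\big(\beta,\,a'_{\mathbf i(\beta)\mathbf j}\big),$$
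where $x(\beta,\alpha)$ comes from Lemma 8 and $x(\beta,0)=0$.

For $\mathbf i\in T_\beta$, row $\mathbf i$ of $A^{\otimes n}M$ dominates row $\mathbf i(\beta)$ of $A'^{\otimes n}$. So $M$ is always a reduction of $P^{\otimes n}$ to $Q^{\otimes n}$.

By Lemma 8, (10), and Lemma 9, each summand in column $\mathbf j$ has expected cost $\lesssim\Lambda^nc'_{\mathbf j}$. There are at most $(n+1)^m$ summands, so the price of $M$ is $\lesssim\Lambda^n$. Proposition 4(ii) completes the proof. □

Formula (9) expresses $\Lambda$ without reference to measures. One consequence is the asymptotic form of Corollary 5.

**COROLLARY 10.** *For every program $P$,*
$$\lim_{n\to\infty}\kappa(P^{\otimes n})^{1/n}=\min_\mu F_\mu(P)=\exp\max_\beta\min\{h_P(\beta,0),h_P(\beta,1)\}.$$

*Proof.* By Theorem 1, the limit is $1/\Lambda(E,P)=\min_\mu F_\mu(P)$. Since $h_E=0$, (9) shows that its logarithm is $\max_\beta\min_sh_P(\beta,s)$. A concave function of $s$ attains its minimum at an endpoint. □

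## 4. Proof of Theorem 2.

Each $F_\mu$ is a character by Proposition 7. To see that they are distinct, fix $t\in[0,1]$ and apply (5) with coefficients $(1,e)$ and costs $(1,e^t)$. This gives
$$\log F_\mu=-\int(s-t)^+\,d\mu(s).$$
For $t<1$, the right derivative of this expression with respect to $t$ is $\mu((t,1])$. These numbers determine $\mu$.

The remaining assertions rest on a separation argument of Stone–Weierstrass type.

**LEMMA 11.** *Let $Y\subseteq\mathcal M$ be nonempty and closed, and let $\phi$ be a character different from $F_\mu$ for every $\mu\in Y$. Then there are programs $P$ and $Q$ with $F_\mu(P)<F_\mu(Q)$ for all $\mu\in Y$ but $\phi(P)>\phi(Q)$.*

*Proof.* Each $\mu\in Y$ disagrees with $\phi$ on some program, and by continuity so do all nearby measures. By compactness there are programs $P_1,\dots,P_r$ and $\epsilon>0$ such that, with $\lambda_t=\phi(P_t)>0$,
$$\sum_t\big(F_\mu(P_t)-\lambda_t\big)^2>\epsilon\quad\text{for all }\mu\in Y.$$
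Set
$$P=\epsilon E\oplus\bigoplus_t2\lambda_tP_t,\qquad Q=\bigoplus_t\big(P_t^{\otimes2}\oplus\lambda_t^2E\big).$$
Every character $\psi$ satisfies
$$\psi(Q)-\psi(P)=\sum_t\big(\psi(P_t)-\lambda_t\big)^2-\epsilon.$$
This is positive for $\psi=F_\mu$ with $\mu\in Y$, and negative for $\psi=\phi$. □

*Proof of Theorem 2.* Let $\phi$ be a character. For all $P$ and $Q$, Proposition 4(iii) and Theorem 1 give
$$\phi(P)^n\le(n+1)^k\Lambda(P,Q)^n\phi(Q)^n.$$
Taking roots and letting $n\to\infty$, we get $\phi(P)\le\Lambda(P,Q)\phi(Q)$. If $\phi$ were not one of the $F_\mu$, Lemma 11 with $Y=\mathcal M$ would give programs with $\Lambda(P,Q)<1$ and $\phi(P)>\phi(Q)$, a contradiction.

Finally, given a nonempty closed proper subset $Y$, apply Lemma 11 to $\phi=F_\nu$ with $\nu\notin Y$. The resulting programs have $\Lambda(P,Q)\ge F_\nu(P)/F_\nu(Q)>1$. □

## 5. Proof of Theorem 3.

The main point is that a core has no nontrivial economical reductions to itself.

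**LEMMA 12.** *If $P$ is a core, then every value of a random reduction of $P$ to itself of price at most 1 is a permutation matrix.*

*Proof.* Let the values be $M_t$, with probabilities $p_t>0$. Let $S_t$ and $U_t$ index the nonzero columns and the nonzero rows of $M_t$, respectively. We define two auxiliary programs.

The program $P_t$ has the variables in $S_t$, with costs taken from $M_t^Tc$. Its constraints are those of $P$ that involve no other variables, so $K(P_t)$ is the projection of $K(P)$ onto these coordinates. There is at least one such constraint. Otherwise some $x\in K(P)$ would vanish on $S_t$, and $0=M_tx$ would lie in $K(P)$.

The program $P'_t$ is obtained from $P$ by deleting the variables outside $U_t$. Its matrix has no zero row, since $M_tx$ is feasible and supported on $U_t$ whenever $x\in K(P)$.

There are three cheap reductions: of $P$ to $P'_t$, by inclusion of coordinates; of $P'_t$ to $P_t$, by the submatrix of $M_t$ on $U_t\times S_t$; and of $\bigoplus_tp_tP_t$ to $P$, by the projections. The last is cheap because the price is at most 1. Hence, for every $R$,
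$$v(P\otimes R)\le v(P'_t\otimes R)\le v(P_t\otimes R),\qquad\sum_tp_t\,v(P_t\otimes R)\le v(P\otimes R).$$
All these inequalities must be equalities, so $P_t$ and $P'_t$ are equivalent to $P$. Since $P$ is a core, $M_t$ has no zero row and no zero column.

In particular, $M_t\mathbf 1\ge\mathbf 1$. Combined with $\sum_tp_tc^TM_t\mathbf 1\le c^T\mathbf 1$, this forces $M_t\mathbf 1=\mathbf 1$. So each row of $M_t$ contains a single 1 and otherwise zeros. As no column is zero, $M_t$ is a permutation matrix. □

*Proof of Theorem 3.* If the regions and costs agree after a permutation, that permutation and its inverse are cheap reductions, and the programs are equivalent.

Conversely, let $P$ and $Q$ be equivalent cores, so that $d=d'$. By Proposition 4(ii), there are independent random reductions $M$ of $P$ to $Q$ and $N$ of $Q$ to $P$, each of price 1. Their product $MN$ is a random reduction of $P$ to itself of price at most 1. By Lemma 12 it is always a permutation matrix.

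It follows that every value of $M$ or $N$ is a nonnegative integer matrix with a nonnegative integer inverse, and hence a permutation matrix. A permutation that maps $K(P)$ into itself maps it onto itself, since it has finite order. Thus
$$K(P)=MNK(P)\subseteq MK(Q)\subseteq K(P),$$
and $MK(Q)=K(P)$ for every value of $M$.

It remains to compare the costs. We have $\mathbf E[M^Tc]\le c'$ and $\mathbf E[N^Tc']\le c$. Summing coordinates shows that both are equalities. Taking Euclidean norms gives $\|c'\|\le\|c\|\le\|c'\|$. The vector $c'$ is therefore an average of vectors $M^Tc$ that have the same length as $c'$ itself. By strict convexity of the ball, $M^Tc=c'$ for every value of $M$. Any such value is the required permutation. □
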